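\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Locally Lipschitz vector optimization problems:\\
a short proof of the second-order KKT necessary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider vector optimization problems with inequality constraints and
locally Lipschitz data in a Banach space. Under a weak regularity condition
of Abadie type, Xiao, Tuyen, Yao and Wen established second-order
Karush--Kuhn--Tucker necessary conditions for local weak efficient solutions
and for local Geoffrion properly efficient solutions. We give a short,
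self-contained proof of both theorems under their original hypotheses. It
rests on one elementary estimate containing a free vector, and each theorem
follows from one choice of that vector. The first-order conditions are
obtained as special cases.
\end{abstract}

\section{Introduction}

This paper deals with second-order necessary conditions for the vector
optimization problem
\begin{equation}\label{VP}\tag{VP}
\min f(x)\quad\text{subject to}\quad x\in Q_0:=\{x\in X : g(x)\leqq 0\}.
\end{equation}
Here $X$ is a Banach space, and $f$ and $g$ have real-valued components
$f_i$, $i\in I:=\{1,\dots,p\}$, and $g_j$, $j\in J:=\{1,\dots,m\}$.

A Karush--Kuhn--Tucker (KKT) condition in primal form asserts that a system
of inequalities, built from derivatives of $f$ and $g$ at a solution, is
inconsistent. Second-order conditions of this kind were obtained by Wang
\cite{Wang} and by Aghezzaf and Hachimi \cite{AH} for smooth data, by Ivanov
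\cite{Ivanov} for $C^1$ data, and by Huy et al.\ \cite{HKT} for $C^{1,1}$
data. Constantin \cite{Constantin} treated scalar problems with locally
Lipschitz data.

For locally Lipschitz vector problems, Xiao et al.\ \cite{XTYW} proved two
main theorems under the weak Abadie second-order regularity condition. The
first, \cite[Theorem 4.2]{XTYW}, concerns weak efficiency. Its proof uses a
first-order lemma, a second-order lemma and a separately proved first-order
KKT theorem. The recent $C^{1,1}$ result of Tuyen \cite[Theorem 3.7]{Tuyen}
also passes through a first-order theorem. The second,
\cite[Theorem 5.1]{XTYW}, concerns Geoffrion proper efficiency. Its proof
reuses the preceding arguments, extracts a subsequence along which the set of
deteriorating objectives is constant, shows that the second-order terms of
these objectives vanish, and computes the limits of the trade-off ratios.
Related conditions for Borwein proper efficiency are due to Feng and Li
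\cite{FL} for smooth data and to Chen et al.\ \cite{Chen} for Clarke regular
data in reflexive spaces.

Our purpose is to prove both theorems of \cite{XTYW} with less work. The two
lemmas of \cite{XTYW} give information only on the \emph{sign} of
$f_i(x)-f_i(\bar x)$ near the solution $\bar x$. We keep track of its
\emph{size}, on one scale for all objectives, and find feasible points $x$
near $\bar x$ with
\[
f(x)-f(\bar x)<s\,c\quad\text{for some } s>0,
\]
where $c\in\mathbb{R}^p$ can be prescribed within explicit bounds. The choice
$c=0$ gives the first theorem. The choice
$c=\varepsilon(-M,1,\dots,1)$, up to the order of the coordinates, gives the
second, where $M$ is Geoffrion's constant. No first-order theorem, no
subsequence and no limit of ratios is needed. The estimate itself comes from
a known splitting, whose sources are given in Remark~\ref{rem:credit}.

Section~\ref{sec:pre} collects the definitions. Section~\ref{sec:reg} states
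the regularity condition and proves the estimate. The two theorems are
deduced in Sections~\ref{sec:weak} and~\ref{sec:proper}, and
Section~\ref{sec:end} contains some final comments.

\section{Preliminaries}\label{sec:pre}

We adopt the notation of \cite{XTYW}. For $a,b\in\mathbb{R}^p$, the relations
$a\leqq b$ and $a<b$ are understood componentwise.

\begin{definition}\label{def:solutions}
A point $\bar x\in Q_0$ is called:
\begin{enumerate}[(i)]
\item a \emph{local weak efficient solution} of \eqref{VP} if it has a
neighborhood $U$ such that no $x\in U\cap Q_0$ satisfies $f(x)<f(\bar x)$;
\item a \emph{local efficient solution} of \eqref{VP} if it has a
neighborhood $U$ such that no $x\in U\cap Q_0$ satisfies
$f(x)\leqq f(\bar x)$ and $f(x)\neq f(\bar x)$;
\item a \emph{local Geoffrion properly efficient solution} of \eqref{VP}
(see \cite{Geoffrion}) if there are $U$ as in (ii) and $M>0$ with the
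following property: whenever $x\in U\cap Q_0$, $r\in I$ and
$f_r(x)<f_r(\bar x)$, some $l\in I$ satisfies $f_l(x)>f_l(\bar x)$ and
\begin{equation}\label{eq:tradeoff}
f_r(\bar x)-f_r(x)\leqq M\,[f_l(x)-f_l(\bar x)].
\end{equation}
\end{enumerate}
\end{definition}

Since (ii) implies (i), a necessary condition for local weak efficiency is
also one for local efficiency.

\begin{definition}
For $\Omega\subset X$, $\bar x\in\Omega$ and $u\in X$, the \emph{tangent
cone} and the \emph{second-order tangent set} are
\begin{align*}
T(\Omega;\bar x)&:=\{d\in X : \exists\, t_k\downarrow0,\ \exists\, d^k\to d
\text{ with } \bar x+t_kd^k\in\Omega \text{ for all } k\},\\
T^2(\Omega;\bar x,u)&:=\{v\in X : \exists\, t_k\downarrow0,\ \exists\, v^k\to v
\text{ with } \bar x+t_ku+\tfrac12t_k^2v^k\in\Omega \text{ for all } k\}.
\end{align*}
\end{definition}

\begin{definition}\label{def:derivatives}
Let $F\colon X\to\mathbb{R}$ be Lipschitz on a neighborhood of $\bar x$, and
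let $u\in X$. The \emph{Clarke derivative} \cite{Clarke} and the
\emph{second-order upper generalized directional derivative} \cite{PZ} of $F$
are
\begin{align*}
F^\circ(\bar x,u)&:=\limsup_{x\to\bar x,\ t\downarrow0}\frac{F(x+tu)-F(x)}{t},\\
F^{\circ\circ}(\bar x,u)&:=\limsup_{t\downarrow0}
\frac{F(\bar x+tu)-F(\bar x)-tF^\circ(\bar x,u)}{\frac12t^2}.
\end{align*}
\end{definition}

Both derivatives vanish at $u=0$. The first is finite by the Lipschitz
property, while the second is allowed to be $\pm\infty$. We therefore use the
lexicographic order on $\mathbb{R}\times[-\infty,+\infty]$: we write
$(a_1,a_2)<_{\rm lex}(b_1,b_2)$ if $a_1<b_1$, or if $a_1=b_1$ and $a_2<b_2$.
The symbol $\leqq_{\rm lex}$ also admits equality of the two pairs.

\section{Second-order regularity condition and the basic estimate}
\label{sec:reg}

Fix $\bar x\in Q_0$ and let $J(\bar x):=\{j\in J : g_j(\bar x)=0\}$. The
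standing assumptions are those of \cite{XTYW}: each $f_i$, $i\in I$, and each
$g_j$, $j\in J(\bar x)$, is Lipschitz near $\bar x$, and the remaining $g_j$
are continuous at $\bar x$. For $u,v\in X$, write
\begin{align*}
F_i^2(\bar x;u,v)&:=\big(f_i^\circ(\bar x,u),\
f_i^\circ(\bar x,v)+f_i^{\circ\circ}(\bar x,u)\big),\quad i\in I,\\
G_j^2(\bar x;u,v)&:=\big(g_j^\circ(\bar x,u),\
g_j^\circ(\bar x,v)+g_j^{\circ\circ}(\bar x,u)\big),\quad j\in J(\bar x),
\end{align*}
and
\[
I(\bar x;u):=\{i\in I : f_i^\circ(\bar x,u)=0\},\qquad
J(\bar x;u):=\{j\in J(\bar x) : g_j^\circ(\bar x,u)=0\}.
\]
A direction $u$ is \emph{critical} if $f_i^\circ(\bar x,u)\leqq0$ for all
$i\in I$, $g_j^\circ(\bar x,u)\leqq0$ for all $j\in J(\bar x)$, and
$I(\bar x;u)\neq\emptyset$. In particular, $0$ is critical. The second-order
approximation of $Q:=\{x\in Q_0 : f(x)\leqq f(\bar x)\}$ is the set
$L^2(Q;\bar x,u)$ of all $v\in X$ such that
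\[
F_i^2(\bar x;u,v)\leqq_{\rm lex}(0,0),\ \ i\in I,\qquad
G_j^2(\bar x;u,v)\leqq_{\rm lex}(0,0),\ \ j\in J(\bar x).
\]

\begin{definition}[{\cite[Definition 3.1]{XTYW}}]
The \emph{weak Abadie second-order regularity condition} at $\bar x$ for the
direction $u$ is the inclusion
\begin{equation}\label{WASRC}\tag{WASRC}
L^2(Q;\bar x,u)\subset T^2(Q_0;\bar x,u).
\end{equation}
\end{definition}

We need only one auxiliary result.

\begin{lemma}\label{lem:estimate}
Let $u\in X$, $v\in T^2(Q_0;\bar x,u)$ and $c\in\mathbb{R}^p$ satisfy
\begin{equation}\label{eq:bound}
F_i^2(\bar x;u,v)<_{\rm lex}(0,c_i),\quad i\in I.
\end{equation}
Then there are $s_k\downarrow0$ and $x^k\in Q_0$ with $x^k\to\bar x$ such that
\[
f(x^k)-f(\bar x)<s_kc\quad\text{for all large } k.
\]
\end{lemma}

\begin{proof}
Take $t_k\downarrow0$ and $v^k\to v$ from the definition of
$T^2(Q_0;\bar x,u)$, and put
\[
s_k:=\tfrac12t_k^2,\qquad y^k:=\bar x+t_ku,\qquad x^k:=y^k+s_kv^k\in Q_0 .
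\]
Both $x^k$ and $y^k$ tend to $\bar x$. Fix $i\in I$, and let $L$ be a
Lipschitz constant of $f_i$ near $\bar x$. For large $k$,
\begin{equation}\label{eq:split}
\frac{f_i(x^k)-f_i(\bar x)}{s_k}\leqq L\|v^k-v\|
+\frac{f_i(y^k+s_kv)-f_i(y^k)}{s_k}
+\frac{f_i(\bar x+t_ku)-f_i(\bar x)}{\frac12t_k^2}.
\end{equation}
On the right, the first term tends to $0$, and the upper limit of the second
is at most the finite number $f_i^\circ(\bar x,v)$. If
$f_i^\circ(\bar x,u)=0$, the upper limit of the third is at most
$f_i^{\circ\circ}(\bar x,u)$. If $f_i^\circ(\bar x,u)<0$, the third tends to
$-\infty$, because its numerator is eventually less than
$\frac12t_kf_i^\circ(\bar x,u)$. By \eqref{eq:bound}, one of these cases
occurs, and in either case the left side of \eqref{eq:split} is less than
$c_i$ for all large $k$. As $I$ is finite, the lemma follows.
\end{proof}

\begin{remark}\label{rem:credit}
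The splitting \eqref{eq:split} is the one used for \cite[Lemma 2.2]{XTYW}.
For $f_i^\circ(\bar x,u)=0$, the resulting bound on the upper limit occurs
inside the proof of \cite[Theorem 5.1]{XTYW}; a version for Clarke regular
functions is \cite[Lemma 2.3]{Chen}. The case $c=0$ corresponds to the method
of second-order descent variations; see P\'ales and Zeidan \cite{PZ} and, for
$C^{1,1}$ vector problems, Huy et al.\
\cite[Proposition 2.12 and Lemma 3.2]{HKLT}. Our simplification consists in
leaving $c$ free, with entries of either sign, and in measuring the
objectives with $f_i^\circ(\bar x,u)<0$ on the same scale $s_k$ as the others.
\end{remark}

\section{Second-order optimality conditions for weak efficiency}
\label{sec:weak}

The first main theorem corresponds to $c=0$.

\begin{theorem}[{\cite[Theorem 4.2]{XTYW}}]\label{thm:weak}
If $\bar x$ is a local weak efficient solution of \eqref{VP} and
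\eqref{WASRC} is satisfied for every critical direction, then no pair
$(u,v)\in X\times X$ satisfies
\begin{align}
F_i^2(\bar x;u,v)&<_{\rm lex}(0,0),\quad i\in I,\label{eq:W1}\\
G_j^2(\bar x;u,v)&\leqq_{\rm lex}(0,0),\quad j\in J(\bar x).\label{eq:W2}
\end{align}
\end{theorem}

\begin{proof}
Suppose that $(u,v)$ solves \eqref{eq:W1}--\eqref{eq:W2}. If $u$ is not
critical, then $f_i^\circ(\bar x,u)<0$ for all $i\in I$. In that case $(0,u)$
is a solution too, since
\[
F_i^2(\bar x;0,u)=(0,f_i^\circ(\bar x,u)),\qquad
G_j^2(\bar x;0,u)=(0,g_j^\circ(\bar x,u)).
\]
As $0$ is critical, we may thus assume that $u$ is critical. Then
$v\in L^2(Q;\bar x,u)\subset T^2(Q_0;\bar x,u)$, and
Lemma~\ref{lem:estimate} with $c=0$ gives feasible points $x$ arbitrarily
close to $\bar x$ with $f(x)<f(\bar x)$. This contradicts local weak
efficiency.
\end{proof}

The same argument yields the version for a single direction.

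\begin{corollary}[{\cite[Corollary 4.1]{XTYW}}]\label{cor:weak}
If $\bar x$ is a local weak efficient solution of \eqref{VP} and
\eqref{WASRC} is satisfied for a critical direction $u$, then no $v\in X$
satisfies
\begin{align}
f_i^\circ(\bar x,v)+f_i^{\circ\circ}(\bar x,u)&<0,
\quad i\in I(\bar x;u),\notag\\
g_j^\circ(\bar x,v)+g_j^{\circ\circ}(\bar x,u)&\leqq0,
\quad j\in J(\bar x;u).\label{eq:active}
\end{align}
\end{corollary}

\begin{proof}
For $i\in I\setminus I(\bar x;u)$ and $j\in J(\bar x)\setminus J(\bar x;u)$,
the first entries of $F_i^2$ and $G_j^2$ are negative. Hence such a $v$ would
make $(u,v)$ a solution of \eqref{eq:W1}--\eqref{eq:W2}. Since $u$ is
critical, the preceding proof excludes this using \eqref{WASRC} for $u$ alone.
\end{proof}

\begin{remark}
For $u=0$, the system in Corollary~\ref{cor:weak} reads
$f_i^\circ(\bar x,v)<0$, $i\in I$, and $g_j^\circ(\bar x,v)\leqq0$,
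$j\in J(\bar x)$. Thus the first-order result \cite[Theorem 4.1]{XTYW}, a
prerequisite of the original proof, is here a special case.
\end{remark}

\section{Strong second-order optimality conditions for Geoffrion proper
efficiency}\label{sec:proper}

For the second main theorem, we choose $c$ so that the gain in one objective
exceeds $M$ times the loss in any other.

\begin{theorem}[{\cite[Theorem 5.1]{XTYW}}]\label{thm:proper}
If $\bar x$ is a local Geoffrion properly efficient solution of \eqref{VP}
and \eqref{WASRC} is satisfied for every critical direction, then no pair
$(u,v)\in X\times X$ satisfies
\begin{align}
F_i^2(\bar x;u,v)&\leqq_{\rm lex}(0,0),\quad i\in I,\label{eq:P1}\\
F_r^2(\bar x;u,v)&<_{\rm lex}(0,0)\quad\text{for some } r\in I(\bar x;u),
\label{eq:P2}\\
G_j^2(\bar x;u,v)&\leqq_{\rm lex}(0,0),\quad j\in J(\bar x).\label{eq:P3}
\end{align}
\end{theorem}

\begin{proof}
Let $U$ and $M$ be as in Definition~\ref{def:solutions}(iii), and suppose that
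$(u,v)$ solves \eqref{eq:P1}--\eqref{eq:P3}. Then $u$ is critical, so
$v\in L^2(Q;\bar x,u)\subset T^2(Q_0;\bar x,u)$. By \eqref{eq:P2}, there is
$\varepsilon>0$ with $F_r^2(\bar x;u,v)<_{\rm lex}(0,-M\varepsilon)$. Together
with \eqref{eq:P1}, this gives \eqref{eq:bound} for $c_r:=-M\varepsilon$ and
$c_i:=\varepsilon$, $i\neq r$. Lemma~\ref{lem:estimate} provides
$x\in U\cap Q_0$ and $s>0$ such that
\[
f_r(\bar x)-f_r(x)>M\varepsilon s,\qquad
f_l(x)-f_l(\bar x)<\varepsilon s\quad\text{for all } l\in I.
\]
So $f_r(x)<f_r(\bar x)$, yet \eqref{eq:tradeoff} fails for every $l$, a
contradiction.
\end{proof}

\begin{corollary}[{\cite[Corollary 5.1]{XTYW}}]\label{cor:proper}
If $\bar x$ is a local Geoffrion properly efficient solution of \eqref{VP}
and \eqref{WASRC} is satisfied for a critical direction $u$, then no $v\in X$
satisfies \eqref{eq:active} together with
\[
f_i^\circ(\bar x,v)+f_i^{\circ\circ}(\bar x,u)\leqq0,\quad i\in I(\bar x;u),
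\]
where the inequality is strict for at least one $i\in I(\bar x;u)$.
\end{corollary}

\begin{proof}
As in Corollary~\ref{cor:weak}, the pair $(u,v)$ would solve
\eqref{eq:P1}--\eqref{eq:P3}, and the preceding proof uses \eqref{WASRC} only
for $u$.
\end{proof}

The case $u=0$ is the strong first-order condition
\cite[Corollary 5.2]{XTYW}.

\begin{remark}\label{rem:Borwein}
Our choice of $c$ reflects the classical view that proper efficiency is
efficiency with respect to a slightly enlarged ordering cone; see Henig
\cite{Henig}. The argument adapts to the notion of Borwein \cite{Borwein},
whose local form requires that, for some neighborhood $U$ of $\bar x$, the
closed cone
\[
K:=T\big(f(U\cap Q_0)+\mathbb{R}^p_+;\,f(\bar x)\big)
\]
meet $-\mathbb{R}^p_+$ only at $0$. Indeed, let $(u,v)$ solve
\eqref{eq:P1}--\eqref{eq:P3}, so that $v\in T^2(Q_0;\bar x,u)$ by
\eqref{WASRC}. Fix $c_r<0$ with $F_r^2(\bar x;u,v)<_{\rm lex}(0,c_r)$, and
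let $c_i:=\varepsilon>0$ for $i\neq r$. By Lemma~\ref{lem:estimate},
$f(\bar x)+s_kc\in f(U\cap Q_0)+\mathbb{R}^p_+$ for large $k$, whence
$c\in K$. Letting $\varepsilon\downarrow0$ produces a nonzero vector of
$K\cap(-\mathbb{R}^p_+)$. Hence Theorem~\ref{thm:proper} also holds for local
Borwein properly efficient solutions. The related result
\cite[Theorem 3.1]{Chen}, for fractional problems under a different
regularity condition, assumes a reflexive space, Clarke regular data and
finite second-order derivatives.
\end{remark}

The next example shows why $c$ must be allowed to have positive entries.

\begin{example}
Take $X=\mathbb{R}$, $f(x)=(-x^2,x^4)$, $g(x)=-x$ and $\bar x=0$. The point
$\bar x$ is efficient, since $f_2(x)>0$ for $x\neq0$. The critical directions
are the numbers $u\geqq0$, and \eqref{WASRC} holds for each of them: both of
its sides equal $[0,\infty)$ if $u=0$, and $T^2(Q_0;\bar x,u)=\mathbb{R}$ if
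$u>0$. Moreover,
\[
F_1^2(\bar x;1,0)=(0,-2),\qquad F_2^2(\bar x;1,0)=(0,0),\qquad
G_1^2(\bar x;1,0)=(-1,0).
\]
So $(1,0)$ solves \eqref{eq:P1}--\eqref{eq:P3}, and $\bar x$ is not a local
Geoffrion properly efficient solution. Lemma~\ref{lem:estimate} applies to
$c=(-1,\varepsilon)$ for every $\varepsilon>0$, but its conclusion is false
whenever $c_2\leqq0$.
\end{example}

\section{Concluding remarks}\label{sec:end}

We have derived all the necessary optimality conditions of
\cite[Sections 4 and 5]{XTYW}, under their original hypotheses, from
inequality \eqref{eq:split} and the definitions. The comparison of constraint
qualifications in \cite[Proposition 3.1]{XTYW} is independent of these
results and is not used here. The proofs do not rely on the completeness of
$X$. Lemma~\ref{lem:estimate} makes no use of the form of $Q_0$ either, so it
is available for an arbitrary feasible set in a normed space.

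\end{document}
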